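# Moving Along the Data for Free: The Sharp Concentration Needed to Keep Classes Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal, Sulam and Vidal showed that robustness to $\ell_2$ attacks forces the data to concentrate on a set of small volume. They also introduced a stronger adversary, which pays only for leaving the data. We ask how much concentration is needed to stop this adversary from travelling between almost any two classes. Existing bounds depend on the narrowest gap between classes or on the number of classes, and they do not control a journey across many narrow gaps. For a budget $\epsilon$ in the $n$-dimensional unit ball, we prove that the data must concentrate on relative volume $\exp(-(1+o(1))\,\epsilon\sqrt{n/2\pi})$ as $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$. This holds however many classes there are, and the constant is optimal. For $K$ classes, the optimal exponent has order $m+m^4/(m^2+\log K)$, where $m=\epsilon\sqrt n$. The same results govern robust prediction with an arbitrary metric on the labels.

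## 1 Introduction, Motivation and Contributions

Concentration of measure suggests that adversarial examples are inevitable in high dimension [3, 4, 5]. Pal, Sulam and Vidal [1] identified the way out: the data must occupy a set of very small volume, within which the classes are separated.

Their necessary condition concerns an adversary with a bounded $\ell_2$ budget. For data on a union of subspaces, Section 4 of [1] considers a different adversary. It may move any distance along the data, provided it ends within $\epsilon$ of the data. On a general data set, the corresponding adversary follows a path and is charged for the part that lies off the data. It can cross one class for free, pay for the gap to a neighbour, cross that class for free, and continue. This suggests a question that joins the two halves of [1].

> *How concentrated must the data be if this adversary is unable to reach most classes?*

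With two classes there is one gap to cross, and classical isoperimetry gives the answer. With many classes the cost is a sum of gaps. One might hope to make the sum large by cutting the space into very many pieces with very thin walls, at almost no loss of volume. We show that this is impossible, and we determine how much thin walls can achieve.

Our contributions are as follows, with $m=\epsilon\sqrt n$ throughout.

1. In Section 2 we prove a concentration bound with exponent $m/\sqrt{2\pi}-O(\sqrt m)$. It involves neither the number of classes nor the narrowest gap.
2. In Section 3 we prove that $K$ classes force an exponent of order at least $m^4/(m^2+\log K)$.
3. In Section 4 we construct hyperplane arrangements that attain the constant in the first bound, and the order of the two bounds together for every $K$.

## 2 Separation of Typical Classes Implies Concentration

Let $\mathcal X$ be the closed unit ball of $\mathbb R^n$, with $n\ge3$. Write $|\cdot|$ for the Euclidean norm and $\sigma$ for volume normalized so that $\sigma(\mathcal X)=1$. Unlike [1], we do not require the data to stay $\epsilon$ away from the boundary of $\mathcal X$. That requirement alone would confine the data to relative volume $(1-\epsilon)^n$.

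**Definition 2.1 (Off-data distance).** For a Borel set $S\subseteq\mathcal X$, let $d_S(x,x')$ be the infimum, over polygonal paths in $\mathcal X$ from $x$ to $x'$, of the length travelled outside $S$.

If $S$ is a union of subspaces intersected with $\mathcal X$, and $x\in S$, then $d_S(x,x')=\operatorname{dist}(x',S)$. In that case $d_S(x,x')\le\epsilon$ is exactly the threat model of [1, Section 4].

We will work with a version of strong concentration [1, Definition 3.1] in which different pairs of classes may have different margins.

**Definition 2.2 (Separated system).** A *separated system* consists of a finite or countable metric space of labels $(\mathcal Y,d)$ and nonempty Borel sets $S_k\subseteq\mathcal X$, $k\in\mathcal Y$, such that
$$|x-x'|\ge d(k,l)\qquad\text{for all }x\in S_k,\ x'\in S_l .$$
An *$\epsilon$-core* is a set $\mathcal B\subseteq\mathcal Y$, possibly empty, with $d(k,l)<\epsilon$ for all $k,l\in\mathcal B$. For $2\le K\le\infty$, define
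$$V(n,K,\epsilon)=\sup\ \inf_{\mathcal B}\ \sigma\Big(\bigcup_{k\notin\mathcal B}S_k\Big),$$
where the supremum is over systems with at most $K$ labels and the infimum is over their $\epsilon$-cores.

A core has to be exempted, because a single class can fill almost the whole ball.

Separated systems describe the adversary above. They also describe ordinary $\ell_2$ robustness when some errors are worse than others. Call a classifier $f:\mathcal X\to\mathcal Y$ *graded robust* at $x$ if $d(f(x),f(x'))\le|x-x'|$ for all $x'\in\mathcal X$.

**Proposition 2.1.**

(a) *If $S$ is open in $\mathcal X$, the classes of the relation $d_S=0$ on $S$ form a separated system with metric $d_S$. Conversely, for every finite system and every $\kappa\in(0,1)$, some open $S\supseteq\bigcup_kS_k$ satisfies $d_S\ge(1-\kappa)d(k,l)$ on each $S_k\times S_l$.*

(b) *Nonempty Borel sets $S_k\subseteq f^{-1}(k)$ on which $f$ is graded robust form a separated system. Conversely, the nearest-set classifier of a finite system is graded robust on $\bigcup_kS_k$ for the metric $d/2$.*

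The proof is in Appendix A. Our first main result bounds $V$ independently of $K$.

**Theorem 2.2.** *Every separated system has an $\epsilon$-core $\mathcal B$ such that*
$$\sigma\Big(\bigcup_{k\notin\mathcal B}S_k\Big)\le2\exp\Big(-\frac m{\sqrt{2\pi}}+3\sqrt m\Big).$$

*Proof sketch.* After passing to Gaussian space, we inflate each class along its own vector field. The field is chosen so that the measure of the class grows exponentially in its average label distance to the rest of the space. By the triangle inequality, the fields of two classes differ by at most a constant times the gap between them. The inflated classes therefore remain disjoint, and their total measure is at most one. The full proof is in Appendices A and B. ∎

**Discussion on Theorem 2.2.**

- **Data concentration.** Suppose a labelled sample $(X,Y)$ satisfies $X\in S_Y$ with probability at least $1-\delta$, and no $\epsilon$-core has probability greater than $\delta'$. Then mass $1-\delta-\delta'$ lies on a set of the displayed volume.

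- **Large sets are almost connected.** Let $S$ be open and let $X,X'$ be independent uniform points of $S$. Proposition 2.1 gives
$$\Pr\big(d_S(X,X')\ge\epsilon\big)\le\frac4{\sigma(S)}\,e^{-m/\sqrt{2\pi}+3\sqrt m}.$$
So typical points are joined by a path whose *total* length outside $S$ is $O(\log(2/\sigma(S))/\sqrt n)$, however many components $S$ has.

- **Active sets.** The active set of the dual classifier of [1] is itself a label with finitely many values. Consider a certificate stating that, for every $t$, a perturbation of norm $t$ changes at most $Lt$ active constraints. For any training set, the certified inputs outside a set of the displayed volume have active sets that pairwise differ in fewer than $L\epsilon$ elements.

- **Discrete labels are essential.** Take $\mathcal Y=\mathcal X$ and $S_x=\{x\}$. The separation condition holds, but a core has relative volume at most $\epsilon^n$, so no concentration is forced. Any finite label set, however large, behaves differently.

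## 3 Fewer Labels Imply Stronger Concentration

Applying Gaussian concentration to one class at a time gives $V(n,K,\epsilon)\le2Ke^{-m^2/8}$ (see Appendix A). This is vacuous once $\log K\ge m^2/8$. The next theorem continues past that point.

**Theorem 3.1.** *For finite $K$ and $t=m/34$,*
$$V(n,K,\epsilon)\le2\exp\Big(-\frac{t^4}{t^2+\log K}\Big).$$

*Proof sketch.* Suppose the classes outside the core have Gaussian measure $e^{-D}$. At each dyadic noise level, measure the speed at which noise moves the label. This speed has order at least $m-O(\sqrt D)$ at the coarsest level, and it tends to zero at fine levels. The squared increases of the speed sum to $O(D)$, while the squared speeds sum to $O(D+\log K)$. Cauchy–Schwarz then gives $m^4=O(D(D+\log K))$. The full proof is in Appendix C. ∎

## 4 Hyperplane Arrangements Attain the Bounds

The proof of Theorem 3.1 suggests that little volume is lost when the separation is spread over many scales. Two constructions confirm this.

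**Example 4.1.** Draw groups of random hyperplanes through the origin, each group much larger than the previous one. Give all groups the same total weight, shared equally within each group. Label a point by its sign pattern, and use the weighted Hamming distance. Discard the points that lie within half a hyperplane's weight of it, or close to unusually many hyperplanes.

**Example 4.2.** Quantize $N$ coordinates on randomly shifted grids at $s$ dyadic scales. Label a point by all its quantized values, and use a weighted $\ell_1$ distance. Discard the points that are too close to the walls.

The first example gives the optimal constant. The second uses few labels.

**Theorem 4.1.**

(a) *For $0<\epsilon<1/2$,*
$$V(n,\infty,\epsilon)\ge\frac1{16}\exp\Big(-\frac n{(n-1)(1-2\epsilon)}\cdot\frac m{\sqrt{2\pi}}\Big),$$
*and a finite system achieves this bound.*

(b) *For integers $2\le s\le N\le n$ with $\log K\ge6sN$ and $m\le\sqrt N/16000$,*
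$$V(n,K,\epsilon)\ge\tfrac14\exp(-s-2N/s).$$

The proof is in Appendix D. Combining the upper and lower bounds answers our question (Appendix E).

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for $C/\sqrt n\le\epsilon\le c$ and all $2\le K\le\infty$,*
$$c\Big(m+\frac{m^4}{m^2+\log K}\Big)\le\log\frac1{V(n,K,\epsilon)}\le C\Big(m+\frac{m^4}{m^2+\log K}\Big).$$
*Moreover, as $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$,*
$$\log\frac1{V(n,\infty,\epsilon)}=(1+o(1))\,\epsilon\sqrt{\frac n{2\pi}}.$$

**Implications.** There are three regimes.

| Number of labels | Order of the necessary exponent |
|---|---|
| $\log K\le m^2$ | $n\epsilon^2$ |
| $m^2\le\log K\le m^3$ | $n^2\epsilon^4/\log K$ |
| $\log K\ge m^3$ | $\sqrt n\,\epsilon$ |

For a small constant budget, two classes of equal volume must lie on relative volume $e^{-\Theta(n)}$. With enough classes, relative volume $e^{-\Theta(\sqrt n)}$ suffices, and no further increase in $K$ improves this order. By Proposition 2.1(a), the constant $1/\sqrt{2\pi}$ is also optimal for the off-data adversary.

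## 5 Discussion and Related Work

The closest work is [1], together with its extension to sparse attacks [2]. These results, like the impossibility theorems of [3, 4, 5], treat all changes of label alike. Applied directly to a separated system, they use its smallest margin, which may be arbitrarily small. Malekzadeh Goradel et al. [6] extend concentration arguments to targeted attacks, under assumptions on the number of classes and the volumes of the decision regions. Theorem 2.2 concerns a stronger adversary and needs neither assumption.

Concentration for several sets was studied by Chung, Grigor'yan and Yau [7] and by Gozlan and Herry [8]. Their bounds involve higher eigenvalues, the measures of the individual sets, and the smallest gap or the successive radii at which the sets merge. Our bounds concern the sum of the gaps along a path. Robustness with costs or metrics on the outputs appears in [9, 10], where the aim is training and certification.

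Several of our tools are classical. The vector field in Appendix B is the usual solution of Stein's equation [11], and the rotation that produces the constant $\sqrt{\pi/2}$ is that of Maurey and Pisier [12]. Deriving exponential moments from an injective perturbation of the identity is standard on Wiener space [13]. We also use sup-convolution [14], Talagrand's transport inequality [15], random hyperplane codes [16] and randomly shifted grids [17]. To our knowledge, inflating all classes at once by fields matched to their label distances is new, as is the trade-off in Theorem 4.2.

## 6 Conclusion and Future Work

We determined how much data concentration is needed to keep typical classes apart when motion along the data is free. We found the order of the exponent for every number of classes. For unrestricted $K$ and small budgets, we also found its leading constant.

The leading constant remains open for budgets of order one and for prescribed $K$. Our proofs also show only that cheap paths exist. Finding them efficiently is a natural next problem.

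## A Proof of Proposition 2.1 and Reduction to Gaussian Space

Given a separated system, define
$$\phi_k(x)=\inf_l\,[d(k,l)+\operatorname{dist}(x,S_l)].$$
This function is 1-Lipschitz. By separation and the triangle inequality, it equals $d(k,l)$ on $S_l$.

*Proof of Proposition 2.1.* (a) The classes are relatively open, so there are countably many. They are separated because $d_S(x,x')\le|x-x'|$.

For the converse, take open neighbourhoods of the $S_k$ of radius $\frac\kappa2\min_{k\ne l}d(k,l)$, and let $S$ be their union. These neighbourhoods form a separated system for $(1-\kappa)d$. Its functions $\phi_k$ are 1-Lipschitz and locally constant on $S$. Along any path they therefore change by at most the length travelled outside $S$.

(b) The first claim follows from the definition. For the second, let $x\in S_k$ and let $S_l$ be a set nearest to $x'$. Then $d(k,l)\le\operatorname{dist}(x',S_k)+\operatorname{dist}(x',S_l)\le2|x-x'|$. ∎

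**Reduction.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n+2}$, and let $G\sim\gamma$. The map
$$P(z)=\frac{(z_1,\dots,z_n)}{\max(|z|,\sqrt n)}$$
is $n^{-1/2}$-Lipschitz. Put
$$A_k=\{z:|z|\ge\sqrt n,\ P(z)\in S_k\},\qquad \Delta(z,z')=\sqrt n\,\sup_k|\phi_k(Pz)-\phi_k(Pz')|.$$
Then $\Delta$ is a pseudometric, $\Delta(z,z')\le|z-z'|$, and $\Delta=\sqrt n\,d(k,l)$ on $A_k\times A_l$.

The first $n$ coordinates of $G/|G|$ have law $\sigma$ and are independent of $|G|$. The median of $\chi^2_{n+2}$ exceeds $n+2-\frac23$ [18]. Hence
$$\sigma(S_k)\le2\gamma(A_k).\tag{1}$$

For $a\in A_k$, the function $\Delta_k=\Delta(a,\cdot)$ does not depend on the choice of $a$. It is 1-Lipschitz and vanishes on $A_k$. Let $M_k=\mathbb E\Delta_k(G)$. The triangle inequality gives $\sqrt n\,d(k,l)\le M_k+M_l$, so
$$\mathcal B=\{k:M_k<m/2\}$$
is an $\epsilon$-core. Put $A=\bigcup_{k\notin\mathcal B}A_k$. By (1), both upper bounds reduce to estimates on $\gamma(A)$.

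Gaussian concentration for $\Delta_k$ gives $\gamma(A_k)\le e^{-M_k^2/2}$. This yields the bound $2Ke^{-m^2/8}$ quoted in Section 3.

## B Proof of Theorem 2.2

Fix $\eta\ge1$ and let $\lambda=(\sqrt{\pi/2}+1/\eta)^{-1}$. We will show that
$$\sum_k\gamma(A_k)\,e^{\lambda M_k}\le e^{\eta+1}.\tag{2}$$

**Step 1: regularization.** Let $\varphi_k$ be the convolution of
$$z\mapsto\sup_y\Big[\Delta_k(y)-\frac{|z-y|^2}{2\eta}\Big]$$
with a fixed smooth probability density supported in the ball of radius $\eta/4$. The supremum is 1-Lipschitz, lies between $\Delta_k$ and $\Delta_k+\eta/2$, and becomes convex after adding $|z|^2/(2\eta)$. So $\varphi_k$ is smooth, has bounded derivatives of every positive order, and satisfies
$$|\nabla\varphi_k|\le1,\qquad\nabla^2\varphi_k\succeq-I/\eta,\qquad\Delta_k-\eta/4\le\varphi_k\le\Delta_k+3\eta/4 .$$
Neither operation increases uniform distances. Therefore, for $z\in A_k$ and $z'\in A_l$,
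$$\|\varphi_k-\varphi_l\|_\infty\le\|\Delta_k-\Delta_l\|_\infty\le\Delta(z,z')\le|z-z'|.\tag{3}$$

**Step 2: the vector fields.** Write $z_\theta=z\cos\theta+G\sin\theta$. Define
$$W_k(z)=\int_0^{\pi/2}\mathbb E[G\,\varphi_k(z_\theta)]\,d\theta=\int_0^{\pi/2}\sin\theta\ \mathbb E\nabla\varphi_k(z_\theta)\,d\theta ,$$
where the equality is Gaussian integration by parts. Differentiating the two expressions gives
$$DW_k(z)=\int_0^{\pi/2}\cos\theta\ \mathbb E[G\,\nabla\varphi_k(z_\theta)^\top]\,d\theta=\int_0^{\pi/2}\sin\theta\cos\theta\ \mathbb E\nabla^2\varphi_k(z_\theta)\,d\theta .$$
By Bessel's inequality, $\|\mathbb E[G\,\nabla\varphi_k(z_\theta)^\top]\|_F^2\le\mathbb E|\nabla\varphi_k(z_\theta)|^2\le1$. Thus $DW_k$ is symmetric and
$$|W_k|\le1,\qquad\|DW_k\|_F\le1,\qquad DW_k\succeq-I/(2\eta).\tag{4}$$

Next,
$$\frac d{d\theta}\mathbb E\varphi_k(z_\theta)=-\sin\theta\,\langle z,\mathbb E\nabla\varphi_k(z_\theta)\rangle+\sin\theta\cos\theta\ \mathbb E\operatorname{tr}\nabla^2\varphi_k(z_\theta).$$
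Integrating over $[0,\pi/2]$, we obtain for $z\in A_k$
$$\operatorname{tr}DW_k(z)-\langle z,W_k(z)\rangle=\mathbb E\varphi_k(G)-\varphi_k(z)\ge M_k-\eta.\tag{5}$$

**Step 3: the inflated classes are disjoint.** Define $T(z)=z+\lambda W_k(z)$ for $z\in A_k$. Let $z\in A_k$ and $z'\in A_l$, where $k=l$ is allowed. Testing the first formula for $W_k$ against unit vectors and using (3),
$$|W_k(z')-W_l(z')|\le\frac\pi2\,\mathbb E|G_1|\,|z-z'|=\sqrt{\pi/2}\,|z-z'|.$$
By (4), $\langle W_k(z)-W_k(z'),z-z'\rangle\ge-|z-z'|^2/(2\eta)$. Hence
$$\langle Tz-Tz',z-z'\rangle\ge\Big(1-\frac\lambda{2\eta}-\lambda\sqrt{\frac\pi2}\Big)|z-z'|^2=\frac\lambda{2\eta}|z-z'|^2 .$$
So $T$ is injective on $\bigcup_kA_k$.

**Step 4: the gain in measure.** By (4), the map $z\mapsto z+\lambda W_k(z)$ is a diffeomorphism, and the eigenvalues of $\lambda DW_k$ are at least $-1/2$. We use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, together with (4) and (5):
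$$\begin{aligned}
\gamma(TA_k)&=\int_{A_k}\det(I+\lambda DW_k)\,e^{-\lambda\langle z,W_k\rangle-\lambda^2|W_k|^2/2}\,d\gamma(z)\\
&\ge\gamma(A_k)\exp\big(\lambda(M_k-\eta)-\tfrac32\lambda^2\big).
\end{aligned}$$
By Step 3 the left sides sum to at most one. Since $\lambda<1$ and $\frac32\lambda^2\le3/\pi<1$, this proves (2).

**Step 5: conclusion.** The theorem is trivial for $m<2$. Otherwise take $\eta=\sqrt{m/2}$. Since $\lambda\ge\sqrt{2/\pi}-1/\eta$, inequality (2) gives
$$\gamma(A)\le e^{-\lambda m/2+\eta+1}\le e^{-m/\sqrt{2\pi}+3\sqrt m}.$$
Now apply (1). ∎

## C Proof of Theorem 3.1

Write $\mathsf D(\nu)$ for the relative entropy of $\nu$ with respect to $\gamma$. Talagrand's inequality [15] implies that every 1-Lipschitz $h$ satisfies
$$\Big|\int h\,d\nu-\int h\,d\gamma\Big|\le\sqrt{2\mathsf D(\nu)}.\tag{6}$$
For $\rho\in[0,1]$, let $\nu^\rho$ be the law of $\rho Y+\sqrt{1-\rho^2}\,G$, where $Y\sim\nu$ is independent of $G$. Then $(\nu^\rho)^{\rho'}=\nu^{\rho\rho'}$. By data processing, $\mathsf D(\nu^\rho)$ is nondecreasing in $\rho$.

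**Lemma C.1.** *Let $\mathsf D(\nu)<\infty$ and $\theta\in[0,\pi/2]$. Put $Y'=Y\cos\theta+G\sin\theta$ and $G'=G\cos\theta-Y\sin\theta$, and let $\tilde G\sim\gamma$ be independent of both. If $F(y,g)$ is Lipschitz, with constant $\ell$ in $g$, then*
$$|\mathbb EF(Y',G')-\mathbb EF(Y',\tilde G)|\le\ell\sqrt{2(\mathsf D(\nu)-\mathsf D(\nu^{\cos\theta}))}.\tag{7}$$
*Consequently, for every 1-Lipschitz $h$ and every $\rho\in[0,1]$,*
$$\Big|\int h\,d\nu-\int h\,d\nu^\rho\Big|\le\sqrt{2(1-\rho)(\mathsf D(\nu)-\mathsf D(\nu^\rho))}.\tag{8}$$

*Proof.* The rotation preserves $\gamma\otimes\gamma$, so the law of $(Y',G')$ has relative entropy $\mathsf D(\nu)$. By the chain rule, the conditional law of $G'$ given $Y'$ has expected relative entropy $\mathsf D(\nu)-\mathsf D(\nu^{\cos\theta})$. Applying (6) conditionally, and then Jensen's inequality, gives (7).

For (8), take $\cos^2\theta=\rho$ and $F(y,g)=h(y\cos\theta-g\sin\theta)$, and use $\mathsf D(\nu^{\cos\theta})\ge\mathsf D(\nu^\rho)$. ∎

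**Setup.** We may assume $\gamma(A)=e^{-D}>0$. Let $\mu=\gamma(\cdot\mid A)$ and $p_k=\mu(A_k)$. When $p_k>0$, let $\mu_k=\gamma(\cdot\mid A_k)$. Then
$$\mathsf D(\mu)=D,\qquad\sum_kp_k\mathsf D(\mu_k)=D+\sum_kp_k\log\frac1{p_k}\le H:=D+\log K .$$
For $j\ge0$, put $\theta_j=2^{-j}\pi/2$ and $\rho_j=\cos\theta_j$. Note that $\rho_j\le\rho_{j+1}^2\le\rho_{j+1}$. Define
$$a_j=\mathsf D(\mu^{\rho_{j+1}})-\mathsf D(\mu^{\rho_j}),\qquad b_j=\sum_kp_k\big[\mathsf D(\mu_k^{\rho_{j+1}})-\mathsf D(\mu_k^{\rho_j})\big].$$
These numbers are nonnegative, with $\sum a_j\le D$ and $\sum b_j\le H$.

For $\rho\in[\rho_j,\rho_{j+1}]$ we have $2(1-\rho/\rho_{j+1})\le2(1-\rho_j)\le\theta_j^2$. Applying (8) to $\nu^{\rho_{j+1}}$ therefore gives
$$\Big|\int h\,d\nu^\rho-\int h\,d\nu^{\rho_{j+1}}\Big|\le\theta_j\sqrt{\mathsf D(\nu^{\rho_{j+1}})-\mathsf D(\nu^{\rho_j})}.\tag{9}$$

Finally, define the speed $v_j$ at level $j$ by
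$$u_j(y)=\mathbb E\,\Delta(y,\ y\cos\theta_j+G\sin\theta_j),\qquad v_j=\frac1{\theta_j}\int u_j\,d\mu^{\rho_j}.$$
Each $u_j$ is 2-Lipschitz.

**Step 1: increases of speed.** Apply Lemma C.1 with $\nu=\mu^{\rho_{j+1}}$ and $\theta=\theta_{j+1}$. We have
$$Y'\cos\theta+G'\sin\theta=Y\cos\theta_j+G\sin\theta_j ,$$
and $Y'$ has law $\mu^{\rho_{j+1}^2}$. The triangle inequality and (7) give
$$\begin{aligned}
\int u_j\,d\mu^{\rho_{j+1}}&\le\theta v_{j+1}+\mathbb E\Delta(Y',\,Y'\cos\theta+G'\sin\theta)\\
&\le\theta v_{j+1}+\mathbb Eu_{j+1}(Y')+\theta\sqrt{2a_j}.
\end{aligned}$$
By (9),
$$\mathbb Eu_{j+1}(Y')\le\theta v_{j+1}+2\theta_j\sqrt{a_j},\qquad\theta_jv_j\le\int u_j\,d\mu^{\rho_{j+1}}+2\theta_j\sqrt{a_j}.$$
Since $\theta_j=2\theta$, these inequalities combine to
$$v_j\le v_{j+1}+5\sqrt{a_j}.\tag{10}$$

**Step 2: total speed.** Let $\psi(\rho)=\sum_kp_k\int\Delta_k\,d\mu_k^\rho$. Since $\Delta_k$ is Lipschitz and vanishes on $A_k$, we have $\psi(\rho)\to0$ as $\rho\to1$. Apply (9) to each $\mu_k$, use Jensen's inequality, and telescope. For $\rho\in[\rho_j,\rho_{j+1}]$ this gives
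$$\psi(\rho)\le\theta_jc_j,\qquad c_j:=\sum_{i\ge j}2^{j-i}\sqrt{b_i}.$$
By Young's convolution inequality, $\sum c_j^2\le4H$.

Since $\Delta(y,y')\le\Delta_k(y)+\Delta_k(y')$, we have $\theta_jv_j\le\psi(\rho_j)+\psi(\rho_j^2)$. Hence $v_0\le2c_0$, and $v_j\le4c_{j-1}$ for $j\ge1$. It follows that
$$\sum_jv_j^2\le80H.\tag{11}$$
In particular, $v_j\to0$.

**Step 3: conclusion.** By (10), $v_j^2-v_{j+1}^2\le2v_j(v_j-v_{j+1})\le10v_j\sqrt{a_j}$. Summing over $j$, and using Cauchy–Schwarz with (11), gives $v_0^2\le90\sqrt{DH}$.

The function $u_0(y)=\mathbb E\Delta(y,G)$ is 1-Lipschitz and is at least $m/2$ on $A$. Also $\mu^{\rho_0}=\gamma$. By (6),
$$\frac m2\le\int u_0\,d\mu\le\frac\pi2v_0+\sqrt{2D}\le17(DH)^{1/4}.$$
Thus $D(D+\log K)\ge t^4$. Considering the cases $D\ge t^2$ and $D<t^2$ separately gives $D\ge t^4/(t^2+\log K)$. Now apply (1). ∎

## D Proof of Theorem 4.1

### D.1 Part (a)

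Put
$$w=\frac\epsilon{1-2\epsilon},\qquad\beta=\frac n{n-1}\sqrt{\frac n{2\pi}},\qquad\Omega=\{x:1-1/n\le|x|\le1\}.$$
Then $\sigma(\Omega)\ge1/2$. A uniformly random hyperplane through the origin has two properties.

- It passes within distance $r$ of a given $x\in\Omega$ with probability at most $2\beta r$. Indeed, one coordinate of its unit normal has density at most $\sqrt{n/2\pi}$.
- It separates given points $x,y\in\Omega$ with probability $\angle(x,y)/\pi\le|x-y|$.

**Construction.** Draw $s$ independent groups of independent hyperplanes, of sizes $J_1<\dots<J_s$ to be chosen. Each hyperplane in group $j$ has weight $w_j=w/(sJ_j)$. Call $x\in\Omega$ *good* if, for each $j$, its ordered distances $r_1\le r_2\le\cdots$ to the hyperplanes of group $j$ satisfy
$$r_1>w_j/2,\qquad r_i>i\,w_j\quad(i\ge2).$$
Let $b=\beta w/s$. By a union bound, group $j$ violates this condition with probability at most
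$$J_j\beta w_j+\sum_{i\ge2}\binom{J_j}i(2\beta iw_j)^i\le b+\sum_{i\ge2}(2eb)^i .$$
This is $b+O(b^2)$ as $s\to\infty$, uniformly in $J_j$. We can therefore fix $s$ so that every $x\in\Omega$ is good with probability at least $\frac12e^{-\beta w}$, whatever the group sizes.

The sets of hyperplanes that separate a pair of points form a class of finite VC dimension. Their empirical frequencies therefore converge uniformly to their probabilities [19]. Choose $J_1,J_2,\dots$ successively, so large that the following event fails with probability at most $\frac14e^{-\beta w}$:

> For all $j\ge2$ and all $x,y\in\Omega$, the fraction of group $j$ that separates $x$ from $y$ is at most $|x-y|+w_{j-1}$.

By Fubini's theorem, some outcome in this event has a good set $S$ with $\sigma(S)\ge\frac18e^{-\beta w}$. Fix this outcome. Label each good point by its sign pattern. Let $d$ be the total weight of the hyperplanes on which two patterns differ, divided by $1+2w$.

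**Separation.** Let $x,y\in S$ have different labels. Let $j$ be the first group that separates them, and suppose that $i$ of its hyperplanes do so. Both points are good, so $|x-y|\ge w_j$. If $i\ge2$, then also $|x-y|\ge r_i>iw_j$. In both cases group $j$ contributes weight at most $|x-y|$.

Each later group $j'$ contributes at most $\frac ws(|x-y|+w_{j'-1})\le\frac{2w}s|x-y|$. The total is at most $(1+2w)|x-y|$, so the system is separated.

**Cores.** We have $S=-S$, and the labels of $x$ and $-x$ are at distance $w/(1+2w)=\epsilon$. An $\epsilon$-core cannot contain both labels. It therefore leaves out volume at least $\sigma(S)/2\ge\frac1{16}e^{-\beta w}$. ∎

### D.2 Part (b)

For $x\in\mathcal X$, write $z=\sqrt n\,(x_1,\dots,x_N)$. Under $\sigma$ we have $\mathbb E\|z\|_1\le N$, so $\|z\|_1\le2N$ with probability at least $1/2$.

Let $\omega_k$ be the volume of the $k$-dimensional unit ball. The density of $z$ is at most $n^{-N/2}\omega_{n-N}/\omega_n$. This is at most one, because $\omega_{k-1}/\omega_k\le\sqrt{(k+1)/2\pi}\le\sqrt n$ for $k\le n$.

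**Construction.** For $1\le i\le N$ and $1\le j\le s$, let $\alpha_{ij}$ be independent and uniform on $[0,1)$. Put
$$\tau_j=\frac{2^{-j}}{400},\qquad Q_{ij}(x)=\Big\lfloor\frac{z_i}{\tau_j}+\alpha_{ij}\Big\rfloor,\qquad U_{ij}(x)=2\operatorname{dist}\Big(\frac{z_i}{\tau_j}+\alpha_{ij},\ \mathbb Z\Big).$$
Call $x$ *good* if $\|z\|_1\le2N$ and, for each $j$,
$$\min_iU_{ij}>s^{-2},\qquad\#\{i:U_{ij}\le u\}\le2Nu\quad\text{for all }u>0.\tag{12}$$

For fixed $x$, the $U_{ij}$ are independent and uniform on $[0,1]$. Daniels' theorem [20] says that the empirical distribution function $F_N$ of uniform samples satisfies $\Pr(\sup_uF_N(u)/u\le a)=1-1/a$ for $a\ge1$. So the second condition in (12) has probability $1/2$. Conditioning on the first keeps the samples independent and makes them stochastically larger, so it cannot reduce this probability.

Thus (12) holds for all $j$ with probability at least $2^{-s}(1-s^{-2})^{Ns}\ge e^{-s-2N/s}$. By Fubini's theorem we can fix the shifts so that the good set $S$ satisfies
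$$\sigma(S)\ge\tfrac12e^{-s-2N/s}\ge\tfrac12e^{-2N}.$$
Label $x\in S$ by the array $Q(x)$, and set
$$d(Q,Q')=\frac1{40s\sqrt{Nn}}\sum_{i,j}\tau_j|Q_{ij}-Q'_{ij}|.$$

**Separation.** Let $x$ be good, and let $x'$ satisfy $r=|z-z'|>0$. Put
$$h_{ij}=\frac{|z_i-z_i'|}{\tau_j},\qquad\xi_j=\frac r{\tau_j\sqrt N},\qquad e_j=\frac1N\#\{i:h_{ij}\ge U_{ij}(x)/2\}.$$
Then $\sum_ih_{ij}^2=N\xi_j^2$. An index that is not counted by $e_j$ has $Q_{ij}(x)=Q_{ij}(x')$. Every index has $|Q_{ij}(x)-Q_{ij}(x')|\le h_{ij}+1$. Hence
$$\sum_{i,j}\tau_j|Q_{ij}(x)-Q_{ij}(x')|\le\sum_j\tau_jN(\xi_j+e_j)=r\sqrt N\sum_j\Big(1+\frac{e_j}{\xi_j}\Big).\tag{13}$$

The first condition in (12) gives $e_j\le4s^4\xi_j^2$. The second gives $e_j\le2u+4\xi_j^2/u^2$ for all $u>0$, and so $e_j\le6\xi_j^{2/3}$.

The numbers $\xi_j$ double with $j$. By the first estimate, the terms $e_j/\xi_j$ with $\xi_j\le s^{-3}$ sum to at most $8s$. By the second, the remaining terms sum to at most $6s/(1-2^{-1/3})<30s$. So (13) is at most $40sr\sqrt N$. Since $r\le\sqrt n\,|x-x'|$, the system is separated.

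**Cores.** We have $\tau_j|Q_{ij}(x)-Q_{ij}(x')|\ge|z_i-z_i'|-\tau_j$. If two labels are at distance less than $\epsilon\le\sqrt{N/n}/16000$, it follows that
$$s\|z-z'\|_1-\frac N{400}<\frac{sN}{400},$$
and hence $\|z-z'\|_1<N/200$. By the density bound, the classes of a core have total volume at most
$$\frac{(N/100)^N}{N!}\le\Big(\frac e{100}\Big)^N\le\frac14e^{-2N}\le\frac{\sigma(S)}2 .$$
Every core therefore leaves out volume at least $\frac14e^{-s-2N/s}$.

**Number of labels.** Each $Q_{ij}$ is nondecreasing in $z_i$, so the integers $q_i=\sum_jQ_{ij}$ determine the label. On $S$,
$$\sum_i|q_i|\le800\cdot2^s\|z\|_1+sN\le RN,\qquad R=1601\cdot2^s .$$
The number of such integer vectors is at most
$$2^N\binom{RN+N}N\le(2e(R+1))^N\le e^{6sN}\le K .$$
This completes the proof. ∎

## E Proof of Theorem 4.2

The asymptotic formula follows from Theorem 2.2 and Theorem 4.1(a).

For $m$ larger than an absolute constant, Theorem 2.2 gives $\log(1/V)\ge m/3$. For finite $K$, Theorem 3.1 gives $\log(1/V)\ge34^{-4}m^4/(m^2+\log K)-\log2$. Averaging these two estimates proves the lower bound on $\log(1/V)$.

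For the upper bound, suppose $m\ge1$ and $\epsilon\le1/16000$. Let $N=\lceil(16000m)^2\rceil$, so that $N\le n$.

If $\log K\ge12N$, apply Theorem 4.1(b) with $s=\lfloor\min(\sqrt N,\ \log K/(6N))\rfloor\ge2$. Then
$$s+\frac{2N}s\le\frac{3N}s\le6\sqrt N+\frac{36N^2}{\log K}.$$
This has the required order, since $\log K\ge m^2$.

If $\log K<12N$, the claimed exponent has order $m^2$. Take the two caps $\{x\in\mathcal X:\pm x_1\ge\epsilon/2\}$ with label distance $\epsilon$. A core contains at most one of them. On $[\epsilon/2,\epsilon]$, the density of $x_1$ is at least an absolute constant times $\sqrt n\,(1-\epsilon^2)^{n/2}$. So each cap has relative volume at least $e^{-Cm^2}$ for an absolute constant $C$. ∎
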